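# Switched Max-Plus Linear-Dual Inequalities with Lookahead: Constant, Square-Root, Linear, or Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) model processes whose time-window constraints change according to a sequence of modes, called the schedule. We let the schedule be arbitrary and revealed gradually. We ask how many future modes must be known when the $k$-th vector of event times is fixed, if no window is ever to be violated. Taking this lookahead to be non-decreasing in $k$, we prove that there are only four answers: a constant, $\Theta(\sqrt k)$, $\Theta(k)$, or no lookahead suffices. All four occur. If delays between events must stay bounded, only the first and the last remain. For integer data, we compute the answer in exponential time, and in polynomial time for a fixed number $n$ of events. Deciding whether any lookahead suffices is EXPTIME-complete. For integer entries bounded by $W$, the worst-case value of the constant is $W\cdot2^{2^{\Theta(n)}}$. The hardness and worst-case results concern general SLDIs, whose event times need not be monotone in $k$.

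## 1. Introduction

SLDIs were introduced by Zorzenon, Komenda and Raisch [1] to describe multi-product processing networks. Each product type is a mode with its own time windows, and the order of the products is the schedule. Cycle times can be computed efficiently for a given periodic [1] or intermittently periodic [2] schedule. For P-time event graphs, which have a single mode, consistency is decidable in polynomial time [3].

In these works the whole schedule is available when the event times are chosen. This matters, because upper time bounds propagate backwards: a product that arrives much later can make the present timing infeasible. In this paper, we ask *how far ahead the schedule must be known*. A lookahead $d$ is sufficient if the $k$-th vector of event times can be chosen from the first $k+d(k)$ modes, for every schedule, without ever violating a constraint.

We prove that, for every SLDI with real entries, the least sufficient non-decreasing lookahead has order $1$, $\sqrt k$ or $k$, unless there is none (Theorem 8). For instance, if $k^{0.49}$ modes suffice, then so does a constant number, and if $2^k$ suffice, then so do $O(k)$. When delays must be bounded, a growing lookahead never helps (Theorem 9).

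For integer data, the cases are told apart by three linear programs of exponential size (Theorem 13). For general SLDIs, exponential time is unavoidable in the sense of EXPTIME-completeness (Theorem 16), and our doubly exponential bound on the constant lookahead is of the right form (Theorem 17).

The closest earlier results concern delay games.

- For $\omega$-regular winning conditions, constant lookahead suffices whenever any does [4]. For deterministic parity automata it is exponential in the worst case, and the decision problem is EXPTIME-complete [5].
- For max-regular conditions an unbounded lookahead may be needed, but its growth rate is irrelevant [6].
- For context-free conditions the problem is undecidable, and non-elementary growth may be needed [7].

SLDIs have unbounded real states and behave like none of these. Preview has also been studied in safety control [8], and online timing under difference constraints over a finite horizon in [9].

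We borrow three ideas. The matrices $\mu(\mathsf z)$ of Section 3.2 are a variant of the zigzag automata of [10]. Deciding in blocks comes from [4]. Outwaiting a lookahead by repeating a machine configuration comes from [5].

### Notation

We write $\mathbb N_0$ for the non-negative integers, $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, $\mathbb R_{\min}=\mathbb R\cup\{\infty\}$, and $A^\sharp=-A^\intercal$. The standard basis vectors are $e_i$, and $a\cdot x$ is the standard inner product. The *spread* of a real vector $x$ is $\max_{i,j}(x_i-x_j)$. The finite and infinite strings over $\Sigma$ form the sets $\Sigma^*$ and $\Sigma^\omega$.

## 2. Preliminaries

We collect two elementary facts on weighted graphs. For background we refer to [11].

### 2.1 The max-plus algebra and precedence graphs

The symbols $\oplus,\otimes$ denote max-plus addition and multiplication, and $\boxtimes$ denotes the min-plus product. Matrix products and powers are max-plus, and $\mathcal E$ is the matrix with all entries $-\infty$.

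The *precedence graph* $\mathcal G(A)$ of $A\in\mathbb R_{\max}^{m\times m}$ has an arc $(i,j)$ of weight $A_{ij}$ whenever $A_{ij}\neq-\infty$. In the system $A\otimes\xi\preceq\xi$, this arc stands for $\xi_i-\xi_j\ge A_{ij}$. The system has a real solution if and only if no circuit has positive weight. Paths and circuits may repeat nodes unless they are called *elementary*.

**Lemma 1.** *Let $J$ be a non-empty set of nodes of $\mathcal G(A)$ and $x\in\mathbb R^J$. Suppose that no elementary circuit has positive weight, and that every elementary path from $i\in J$ to $j\in J$ weighs at most $x_i-x_j$. Then $x$ extends to a real solution of $A\otimes\xi\preceq\xi$. If $c$ bounds the spread of $x$ and the absolute values of the finite entries of $A$, then $\xi$ can be chosen with spread at most $mc$.*

*Proof.* Add an arc $(i,j)$ of weight $x_i-x_j$ for all $i,j\in J$. An elementary circuit using a new arc consists of new arcs and old elementary paths between nodes of $J$. Its weight is at most $0$, by telescoping.

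Let $\xi_i\in[0,mc]$ be the largest weight of a possibly empty path starting at $i$. Then $\xi$ satisfies all old and new inequalities. The new ones say that $\xi-x$ is constant on $J$, and we subtract this constant from $\xi$. ∎

A *linkage* is a set $F$ of arcs, no two with the same tail and no two with the same head. Its weight is the sum of the weights of its arcs, and its *boundary* is
$$\partial F=\sum_{(i,j)\in F}(e_i-e_j)\in\{-1,0,1\}^m .$$
A linkage has at most $m$ arcs. If $A\otimes\xi\preceq\xi$, then $\partial F\cdot\xi$ is at least the weight of $F$.

### 2.2 Long paths

For $M\in\mathbb R_{\max}^{K\times K}$, define entrywise $M^\infty=\limsup_{\ell\to\infty}M^\ell$, with values in $\mathbb R\cup\{\pm\infty\}$. A pair $(p,q)$ is *long* if $(M^\ell)_{pq}>-\infty$ for some $\ell\ge K$. Equivalently, some path from $p$ to $q$ meets a circuit.

**Lemma 2.** *Suppose that the finite entries of $M$ have absolute value at most $R$, and that every elementary circuit of negative weight weighs at most $-1$.*

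1. *For all $\ell$, $(M^\ell)_{pq}\le\max\{M^\infty_{pq},\ KR+1-\ell/K\}$.*
2. *The finite entries of $M^\infty$ have absolute value at most $2KR$.*
3. *For each long pair there is an infinite arithmetic progression of lengths $\ell$ along which $(M^\ell)_{pq}>-\infty$. It can be chosen so that $(M^\ell)_{pq}\ge M^\infty_{pq}$ if $M^\infty_{pq}$ is finite, and $(M^\ell)_{pq}\ge c\ell$ for some $c>0$ if $M^\infty_{pq}=\infty$.*
4. *If the finite entries of $M$ are integers, then $M^\infty$ and the long pairs are computable in polynomial time.*

*Proof.* Call a node good if it lies on a circuit of non-negative weight. Let $P_{pq}$ be the supremum of the weights of paths from $p$ to $q$ through a good node. Such a path can be lengthened without loss by repeating the circuit, so $M^\infty_{pq}\ge P_{pq}$.

Any other path of length $\ell$ decomposes into an elementary path and at least $(\ell-K)/K$ elementary circuits, all negative. It therefore weighs at most $KR+1-\ell/K$. This proves $M^\infty=P$ and item 1.

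If a path from $p$ to $q$ meets a positive circuit, repeating the circuit gives linear growth along a progression. Otherwise, deleting circuits from such paths never lowers their weight. A finite $P_{pq}$ is then attained by two elementary paths joined at a good node. This gives item 2, and repeating the circuit at that node gives the progression. For the remaining long pairs, repeat any circuit that is met.

Finally, the Bellman–Ford algorithm gives the supremum of the path weights between any two nodes, and hence the good nodes and $P$. Long pairs are found by reachability. ∎

## 3. SLDIs with lookahead

### 3.1 General description

An SLDI [1] consists of a finite set $\Sigma$ of modes and of matrices $A^0_{\mathsf z},A^1_{\mathsf z}\in\mathbb R_{\max}^{n\times n}$ and $B^0_{\mathsf z},B^1_{\mathsf z}\in\mathbb R_{\min}^{n\times n}$ for each $\mathsf z\in\Sigma$. A dater trajectory $x:\mathbb N_0\to\mathbb R^n$ is *consistent* under the schedule $w\in\Sigma^\omega$ if, for all $k$ and with $\mathsf z=w_{k+1}$,
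$$A^0_{\mathsf z}\otimes x(k)\preceq x(k)\preceq B^0_{\mathsf z}\boxtimes x(k),\qquad A^1_{\mathsf z}\otimes x(k)\preceq x(k+1)\preceq B^1_{\mathsf z}\boxtimes x(k).$$
Equivalently,
$$H_{\mathsf z}\otimes\begin{bmatrix}x(k)\\x(k+1)\end{bmatrix}\preceq\begin{bmatrix}x(k)\\x(k+1)\end{bmatrix},\qquad H_{\mathsf z}=\begin{bmatrix}A^0_{\mathsf z}\oplus B^{0\sharp}_{\mathsf z}&B^{1\sharp}_{\mathsf z}\\A^1_{\mathsf z}&\mathcal E\end{bmatrix}.$$

The trajectory is *delay-bounded* if the spread of $x(k)$ is bounded in $k$. As in the general definition of [1], we do not require $x(k+1)\succeq x(k)$. This condition can be included in $A^1_{\mathsf z}$ when desired.

**Definition 3.** A *lookahead* is a non-decreasing function $d:\mathbb N_0\to\mathbb N_0$. A *policy with lookahead $d$* assigns to every $w\in\Sigma^\omega$ a trajectory $x_w$ consistent under $w$, in such a way that $x_w(k)$ depends only on $w_1\dots w_{k+d(k)}$. If such a policy exists, $d$ is *sufficient*.

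In the following examples, $\Sigma=\{\mathsf a,\mathsf b,\mathsf c\}$, and $x,x'$ stand for $x(k),x(k+1)$. A *run* is a maximal, possibly empty, stretch of $\mathsf a$'s.

**Example 4.** Let $n=2$. Mode $\mathsf a$ imposes $x_i'=x_i+1$ for both $i$, mode $\mathsf b$ imposes $x_2\ge x_1+1$, and mode $\mathsf c$ imposes $x_1\ge x_2+1$. Every schedule has a consistent delay-bounded trajectory. However, no lookahead is sufficient, since the same $x(0)$ cannot serve both $\mathsf a^{d(0)}\mathsf b$ and $\mathsf a^{d(0)}\mathsf c$.

**Example 5.** Let $n=3$, with the following modes.

- $\mathsf a$: $\ x_1'=x_1+1$, $\ x_2\le x_2'\le x_2+3$, $\ x_3'=x_3+2$.
- $\mathsf b$: $\ x_2\le x_1$.
- $\mathsf c$: $\ x_2\ge x_3$.

Each run can be timed afresh. After $j$ steps of a run of length $r$, take $x_1=j$ and $x_3=2j$. Take $x_2=\min\{3j/2,r\}$ if $\mathsf b$ follows the run, $x_2=\max\{3j/2,3j-r\}$ if $\mathsf c$ follows, and $x_2=3j/2$ if the run is infinite. The end of the run matters only when $r-j<j/2$. Hence $d(k)=\lceil k/2\rceil$ is sufficient.

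Conversely, let $d$ be sufficient, $k\ge d(0)$ and $r=k+d(k)$. Schedules beginning with $\mathsf a^r\mathsf b$ and $\mathsf a^r\mathsf c$ share $x(0)$ and $x(k)$. They force $x_2(k)\le x_1(0)+r$ and $x_2(k)+3d(k)\ge x_3(0)+2r$. Thus $d(k)\ge k/2-O(1)$.

**Example 6.** Let $n=4$, with the following modes.

- $\mathsf a$: $\ x_i'=x_i$ for $i=1,3,4$, and $|x_2'-x_2|\le1$.
- $\mathsf b$: $\ x_2\le x_1$, $\ x_1'=x_1$, $\ x_3'=x_4\ge x_3$.
- $\mathsf c$: $\ x_2\ge x_3$, $\ x_4\ge x_3+1$.

No constant $d$ is sufficient. Under $(\mathsf a^d\mathsf b)^\omega$, the dater at the start of each run must serve both $\mathsf a^d\mathsf b$ and $\mathsf a^d\mathsf c$. Hence $x_4\ge x_3+1$ and $x_3-d\le x_2\le x_1+d$. The first condition makes $x_3-x_1$ grow by at least $1$ per run, while the second keeps it at most $2d$.

On the other hand, take $x_1=0$ always, and $x_3=0$ initially and after each $\mathsf c$. When a run starts at step $k$, take $x_4=x_3$ if the run has length at most $\sqrt k$ and is followed by $\mathsf b$. Otherwise take $x_4=x_3+1$. Then $x_3$ increases only if the next run starts after step $k+\sqrt k+1\ge(\sqrt k+1/2)^2$. Hence $x_3(k)\le2\sqrt k$ for all $k$.

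Finally, take $x_2=\max\{0,x_3-r\}$ if the next modes are $\mathsf a^r\mathsf c$, and $x_2=0$ otherwise. This is a policy with lookahead $\lfloor2\sqrt k\rfloor+1$. Theorem 8 will show that this order is optimal.

**Remark 7.** Restrictions on the schedule can be reduced to Definition 3. Suppose that the schedule follows an observed path in a finite graph, whose arcs are labeled by modes and whose nodes all have a successor. Take the arcs as new modes, with one copy of the events for each node. An arc from $q$ to $q'$ labeled $\mathsf z$ imposes $H_{\mathsf z}$ on copy $q$ of $x(k)$ and copy $q'$ of $x(k+1)$. An arbitrary sequence of arcs splits into maximal paths, which constrain disjoint variables, and a policy can be restarted on each of them. The two problems therefore have the same sufficient lookaheads $d\ge1$.

### 3.2 Classification

Let $V$ be the set of vectors in $\{-1,0,1\}^n$ whose entries sum to zero, and put $N=|V|\le3^n$. For $a,b\in V$, let $\mu(\mathsf z)_{ab}$ be the largest weight of a linkage in $\mathcal G(H_{\mathsf z})$ with boundary $(a,-b)$, or $-\infty$ if there is none. For $u\in\Sigma^\ell$, put $\mu(u)=\mu(u_1)\otimes\dots\otimes\mu(u_\ell)$. The empty linkage gives $\mu(u)_{00}\ge0$. By telescoping, a trajectory consistent under $w$ satisfies
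$$a\cdot x(k)\ \ge\ \mu(w_{k+1}\dots w_{k+\ell})_{ab}+b\cdot x(k+\ell).\tag{1}$$

A policy must prepare for several futures that begin with the same string. We therefore follow $n$ inequalities (1) along a common string. Define a matrix $M$, with rows and columns indexed by the $K=N^n$ tuples in $V^n$, by
$$M_{\alpha\beta}=\max_{\mathsf z\in\Sigma}\sum_{r=1}^n\mu(\mathsf z)_{\alpha_r\beta_r}.$$
This is the max-plus sum of the $n$-th tensor powers of the matrices $\mu(\mathsf z)$. Exchanging maxima gives
$$(M^\ell)_{\alpha\beta}=\max_{u\in\Sigma^\ell}\sum_{r=1}^n\mu(u)_{\alpha_r\beta_r}.\tag{2}$$

Write $\sigma(\alpha)=\alpha_1+\dots+\alpha_n$, and write $g(\beta)=\sum_rg(\beta_r)$ for a function $g$ on $V$. A *rule* is a pair $(\alpha,\beta)$ with $\sigma(\alpha)\in V$. It is *persistent* if $M^\infty_{\alpha\beta}>-\infty$. Every persistent rule is long.

A set $U\subseteq V$ is *closed* under a rule if $\beta\in U^n$ implies $\sigma(\alpha)\in U$. Let $U_0$ be the least set that contains $0$ and is closed under all persistent rules. Define $U_1$ in the same way with long rules. Then $U_0\subseteq U_1\subseteq V$.

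For $U\in\{U_0,U_1,V\}$, let $\mathcal L(U)$ be the following linear system in $g\in\mathbb R^U$:
$$g(0)=0,\qquad g(\sigma(\alpha))\ge M^\infty_{\alpha\beta}+g(\beta)\quad\text{for all persistent rules with }\beta\in U^n.$$
We call it *divergent* if one of its constants $M^\infty_{\alpha\beta}$ is $\infty$. A divergent system is infeasible.

**Theorem 8.** *Every SLDI falls into exactly one of the following cases.*

- *(a) $\mathcal L(U_1)$ is feasible. Then a constant lookahead is sufficient.*
- *(b) $\mathcal L(U_0)$ is feasible, and $\mathcal L(U_1)$ is infeasible but not divergent. Then some lookahead in $O(\sqrt k)$ is sufficient, and every sufficient lookahead is in $\Omega(\sqrt k)$.*
- *(c) $\mathcal L(U_0)$ is feasible and $\mathcal L(U_1)$ is divergent. Then some lookahead in $O(k)$ is sufficient, and every sufficient lookahead is in $\Omega(k)$.*
- *(d) $\mathcal L(U_0)$ is infeasible. Then no lookahead is sufficient.*

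The lower bounds hold for all large $k$. Examples 6, 5 and 4 realize cases (b), (c) and (d), and an SLDI without constraints realizes (a).

**Theorem 9.** *For every SLDI, the following are equivalent.*

1. *There is a policy, with some lookahead, whose trajectories are all delay-bounded.*
2. *$\mathcal L(V)$ is feasible.*
3. *There is a policy with constant lookahead for which the spread of $x_w(k)$ is bounded uniformly in $w$ and $k$.*

## 4. Analysis of the lookahead

Multiplying all entries of an SLDI by a positive number only changes the unit of time. We may thus assume that every negative elementary circuit of $\mathcal G(M)$ weighs at most $-1$. For integer entries this is automatic. Let $W\ge1$ be an integer bound on the absolute values of the finite entries of the SLDI. Then Lemma 2 applies to $M$ with $R=2n^2W$.

Theorems 8 and 9 follow from Propositions 10 and 12 below.

### 4.1 From policies to linear systems

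**Proposition 10.** *Suppose that there is a policy with lookahead $d$.*

1. *$\mathcal L(U_0)$ is feasible.*
2. *If all trajectories of the policy are delay-bounded, then $\mathcal L(V)$ is feasible.*
3. *If $\mathcal L(U_1)$ is divergent, then $d(k)=\Omega(k)$.*
4. *If $\mathcal L(U_1)$ is infeasible, then $d(k)=\Omega(\sqrt k)$.*

*Proof.* For $p\in\Sigma^*$ and $a\in V$, put
$$f_p(a)=\max_{w\in p\Sigma^\omega}a\cdot x_w(|p|),\qquad g_k(a)=\min_{|p|\le k}f_p(a).$$
These are real numbers, since $x_w(|p|)$ takes finitely many values. Moreover, $g_k(0)=0$ and $g_k$ is non-increasing in $k$. We claim that every rule satisfies
$$g_k(\sigma(\alpha))\ \ge\ (M^\ell)_{\alpha\beta}+g_{k+\ell}(\beta)\qquad\text{for all }\ell\ge d(k).\tag{3}$$

Let $|p|\le k$, and let $u$ attain the maximum in (2). The vector $x=x_w(|p|)$ is the same for all $w\in pu\Sigma^\omega$. For each $r$ separately, apply (1) to a schedule that attains $f_{pu}(\beta_r)$. This gives
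$$\alpha_r\cdot x\ge\mu(u)_{\alpha_r\beta_r}+g_{k+\ell}(\beta_r).$$
Summing over $r$ and using $f_p(\sigma(\alpha))\ge\sigma(\alpha)\cdot x$ proves (3).

*Item 1.* Let $g=\lim_kg_k\in\mathbb R_{\max}^V$. If $g(\beta)$ is finite, then letting first $\ell$ and then $k$ tend to infinity in (3) gives $g(\sigma(\alpha))\ge M^\infty_{\alpha\beta}+g(\beta)$. The set where $g$ is finite is thus closed under persistent rules. Hence it contains $U_0$, and the restriction of $g$ solves $\mathcal L(U_0)$.

*Item 2.* For each integer $\Delta$, the schedules whose trajectory always has spread at most $\Delta$ form a closed subset of $\Sigma^\omega$ in the product topology. These sets cover $\Sigma^\omega$. By Baire's theorem, one of them contains a cylinder $p\Sigma^\omega$. Replace the policy by $w\mapsto x_{pw}(|p|+\cdot)$, which has lookahead $d(|p|+\cdot)$. For this policy, the function $g$ of item 1 is at least $-n\Delta$ everywhere, so it solves $\mathcal L(V)$.

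*A bound for items 3 and 4.* Choose an integer $\delta_0\ge1$ such that, for $\delta\ge\delta_0$, the interval $[\delta,2\delta]$ meets each progression of Lemma 2. Let $T$ be large and $\delta=\max\{d(T),\delta_0\}$. It is enough to bound $\delta$ from below, so we may assume $\delta\le T/(4N)$. We show that
$$g_k(a)\ge-C\delta\qquad\text{for all }a\in U_1\text{ and }k\le T/2,\tag{4}$$
where $C$ does not depend on $T$.

List $U_1$ as $a^0=0,a^1,\dots$, so that each $a^j$ with $j\ge1$ equals $\sigma(\alpha)$ for a long rule whose $\beta$ consists of earlier elements. For this rule, choose $\ell\in[\delta,2\delta]$ with $(M^\ell)_{\alpha\beta}$ finite, and hence at least $-2R\delta$. By (3) and induction, $g_k(a^j)\ge-C_j\delta$ for $k\le T-2j\delta$, where $C_0=0$ and $C_j=2R+nC_{j-1}$. Since $2N\delta\le T/2$, this proves (4).

*Item 3.* Take a rule with $\beta\in U_1^n$ and $M^\infty_{\alpha\beta}=\infty$. Choose $\ell\in[T/4,T/2]$ with $(M^\ell)_{\alpha\beta}\ge c\ell$. By (3) and (4),
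$$g_0(\sigma(\alpha))\ge cT/4-nC\delta.$$
The left side does not depend on $T$, so $\delta=\Omega(T)$.

*Item 4.* By item 3, we may assume that $\mathcal L(U_1)$ is not divergent. For $g\in\mathbb R^{U_1}$ with $g(0)=0$, the largest violation of its inequalities is a maximum of finitely many affine functions of $g$. It is everywhere positive, and by linear programming it attains its infimum $\eta>0$.

Let $k+2\delta\le T/2$, and take a rule that $g_k$ violates by at least $\eta$. Choose $\ell\in[\delta,2\delta]$ with $(M^\ell)_{\alpha\beta}\ge M^\infty_{\alpha\beta}$. By (3) and monotonicity,
$$M^\infty_{\alpha\beta}+g_{k+2\delta}(\beta)\ \le\ g_k(\sigma(\alpha))\ \le\ M^\infty_{\alpha\beta}+g_k(\beta)-\eta .$$
Thus $\sum_{a\in U_1}g_k(a)$ drops by at least $\eta/n$ every $2\delta$ steps. By (4), its total drop up to step $T/2$ is $O(\delta)$. Therefore $\lfloor T/(4\delta)\rfloor=O(\delta)$, and $\delta=\Omega(\sqrt T)$. ∎

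### 4.2 From linear systems to policies

Cut the schedule into consecutive blocks of positive lengths $\ell_1,\ell_2,\dots$, and put $k_s=\ell_1+\dots+\ell_{s-1}$. The next proposition shows that $n$ simultaneous futures account for all obstructions to deciding one block at a time.

**Proposition 11.** *Let $h_1,h_2,\dots\in\mathbb R_{\max}^V$ satisfy $h_s(0)=0$ and*
$$(M^{\ell_s})_{\alpha\beta}+h_{s+1}(\beta)\le h_s(\sigma(\alpha))\qquad\text{for all rules and all }s.\tag{5}$$
*Then there is a policy in which $x(0)$ depends only on the first block, and $x(k)$, for $k_s<k\le k_{s+1}$, only on the first $s+1$ blocks. If $\ell_s$ and $h_s$ do not depend on $s$ and $h_s$ is real, the spreads can be kept uniformly bounded.*

*Proof.* For $u\in\Sigma^{\ell_s}$, define an $n\times n$ matrix by
$$X_s(u)_{ij}=\max_{b\in V}\big(\mu(u)_{e_i-e_j,\,b}+h_{s+1}(b)\big).$$
We will maintain the invariant $X_s(u)\otimes x(k_s)\preceq x(k_s)$, where $u$ is the $s$-th block. First we show that
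$$\text{every linkage }F\text{ of }\mathcal G(X_s(u))\text{ weighs at most }h_s(\partial F).\tag{6}$$

For the $r$-th arc $(i,j)$ of $F$, put $\alpha_r=e_i-e_j$, and let $\beta_r$ attain the maximum defining $X_s(u)_{ij}$. Pad both tuples with zeros to length $n$. Then $\sigma(\alpha)=\partial F\in V$. By (2) and $\mu(u)_{00}\ge0$, the weight of $F$ is at most the left side of (5). This proves (6).

In particular, $\mathcal G(X_1(u))$ has no positive circuit, so $x(0)$ can be chosen to satisfy the invariant.

Now suppose that $x=x(k_s)$ satisfies the invariant. Let $u$ and $u'$ be blocks $s$ and $s+1$, and put $\ell=\ell_s$. Form a graph with layers $0,\dots,\ell$ of $n$ nodes each. Place a copy of $\mathcal G(H_{u_t})$ on layers $t-1,t$ for each $t=1,\dots,\ell$, and a copy of $\mathcal G(X_{s+1}(u'))$ on layer $\ell$. We must extend $x$ from layer $0$ to a solution of the inequalities of this graph.

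Let $F$ be an elementary circuit, or an elementary path from node $i$ to node $j$ of layer $0$. Put $c_0=0$ in the first case and $c_0=e_i-e_j$ in the second. Split the arcs of $F$ into linkages $F_1,\dots,F_{\ell+1}$, one for each copy. Since $\partial F$ vanishes outside layer $0$, there are $c_1,\dots,c_\ell\in\{-1,0,1\}^n$ with
$$\partial F_t=(c_{t-1},-c_t)\quad(t\le\ell),\qquad\partial F_{\ell+1}=c_\ell.$$
The entries of every boundary sum to zero, so all $c_t$ lie in $V$. By the definition of $\mu$ and by (6), $F$ weighs at most $\mu(u)_{c_0c_\ell}+h_{s+1}(c_\ell)$.

For a path, this is at most $X_s(u)_{ij}\le x_i-x_j$. For a circuit, it is at most $X_s(u)_{11}\le0$. Lemma 1 now provides $x(k_s+1),\dots,x(k_{s+1})$. These vectors satisfy the inequalities of block $s$ and restore the invariant.

For the last assertion, note that only finitely many matrices $X_s(u)$ occur. Raise all their entries below $-\Delta$ to $-\Delta$. As $h_s$ is real, (6) remains true for large $\Delta$. The invariant only becomes stronger, so the construction still works, and each $x(k_s)$ now has spread at most $\Delta$. Lemma 1 bounds the spreads inside the blocks. ∎

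Put
$$G=2KRN(n+1)^N,\qquad D=2(n+2)KG.$$

**Proposition 12.**

1. *If $\mathcal L(U_1)$ is feasible, the constant lookahead $D$ is sufficient. If $\mathcal L(V)$ is feasible, it is sufficient with uniformly bounded spreads.*
2. *If $\mathcal L(U_0)$ is feasible and $\mathcal L(U_1)$ is not divergent, some lookahead in $O(\sqrt k)$ is sufficient.*
3. *If $\mathcal L(U_0)$ is feasible, some lookahead in $O(k)$ is sufficient.*

*Proof.* A feasible system $\mathcal L(U)$ has a solution with $|g(a)|\le G$ for all $a$. Indeed, a minimal face of its solution set contains a point whose non-zero coordinates solve a non-singular square subsystem with equality [12]. The rows of this subsystem are integer vectors of $1$-norm at most $n+1$. By Lemma 2, its constants have absolute value at most $2KR$. Cramer's rule gives the bound.

Choose sets $U\subseteq U'$ and integers $G=Q_1\le Q_2\le\dots$ as follows.

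| Item | $U$ | $U'$ | $Q_{s+1}$ |
|---|---|---|---|
| 1 | $U_1$, respectively $V$ | $U$ | $Q_s$ |
| 2 | $U_0$ | $U_1$ | $Q_s+nG$ |
| 3 | $U_0$ | $U_1$ | $Q_s+nG+R\ell_s$ |

Here $\ell_s=(n+2)KQ_s$. Let $g$ solve $\mathcal L(U)$ with $|g|\le G$. Define $h_s$ to be $g$ on $U$, $-Q_s$ on $U'\setminus U$, and $-\infty$ elsewhere. Since $KR+1\le G\le Q_s$, Lemma 2 gives
$$(M^{\ell_s})_{\alpha\beta}\le\max\{M^\infty_{\alpha\beta},\ -Q_s-nG\}.\tag{7}$$

We verify (5) for a rule whose left side is finite. Such a rule is long and has $\beta\in(U')^n$. Hence $\sigma(\alpha)\in U'$, and the right side of (5) is at least $-Q_s$.

Suppose first that $\beta\in U^n$. If $(M^{\ell_s})_{\alpha\beta}\le M^\infty_{\alpha\beta}$, then the rule is persistent, and (5) follows from $\mathcal L(U)$. Otherwise, (7) shows that the left side of (5) is at most $-Q_s$.

Suppose now that $\beta\notin U^n$, which can happen only in items 2 and 3. Then $h_{s+1}(\beta)\le(n-1)G-Q_{s+1}$. In item 2, Lemma 2 and (7) give $(M^{\ell_s})_{\alpha\beta}\le2KR\le G$, because $\mathcal L(U_1)$ is not divergent. In item 3, we use $(M^{\ell_s})_{\alpha\beta}\le R\ell_s$. In both cases the left side of (5) is at most $-Q_s$.

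By Proposition 11, the lookahead given by $d(0)=\ell_1$ and $d(k)=\ell_s+\ell_{s+1}$ for $k_s<k\le k_{s+1}$ is sufficient.

- In item 1, $d(k)\le D$, and Proposition 11 also bounds the spreads when $U=V$.
- In item 2, $\ell_s=\Theta(s)$ and $k_s=\Theta(s^2)$, so $d(k)=O(\sqrt k)$.
- In item 3, the ratio $\ell_{s+1}/\ell_s$ is bounded and $\ell_{s-1}\le k_s$, so $d(k)=O(k)$. ∎

### 4.3 Algorithm

The resulting procedure is summarized below.

> **Algorithm 1: Classify an SLDI**
>
> 1. Compute each $\mu(\mathsf z)$ by listing the linkages of $\mathcal G(H_{\mathsf z})$, and form $M$.
> 2. Compute $M^\infty$, the long rules, and the sets $U_0$ and $U_1$.
> 3. Test $\mathcal L(U_0)$, $\mathcal L(U_1)$ and $\mathcal L(V)$ for divergence and feasibility.
> 4. Return the conclusions of Theorems 8 and 9.

**Theorem 13.** *Suppose that the finite entries of an SLDI are integers of absolute value at most $W$, where $W\ge1$. Then Algorithm 1 runs in time $2^{O(n^2)}\operatorname{poly}(|\Sigma|,\log W)$. If a constant lookahead is sufficient, then so is $D\le W\cdot2^{2^{O(n)}}$. The same holds when trajectories must be delay-bounded.*

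*Proof.* Each mode has at most $(2n+1)^{2n}$ linkages, and $M$ has $K\le3^{n^2}$ rows. By Lemma 2, step 2 is polynomial in the size of $M$. Step 3 consists of three linear programs with at most $N$ variables and $K^2$ inequalities, so it is polynomial in that size too [12]. The claims on $D$ follow from Propositions 10 and 12. ∎

## 5. Worst-case examples

We now show that the running time and the size of $D$ reflect the difficulty of the problem. In both constructions, the policy holds an interval $[y_1,y_3]$ and cuts it at $y_2$. The schedule waits until the lookahead is exhausted and then selects one of the two pieces. Lengths are allowed to be negative.

### 5.1 Moves and their simulation

Let $O$ be the following set of seven operations, each imposing inequalities on $y,y'\in\mathbb R^3$.

| Operation | Inequalities |
|---|---|
| wait | $y'=y$ |
| left | $y_1'\ge y_1,\ \ y_3'\le y_2$ |
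| right | $y_1'\ge y_2,\ \ y_3'\le y_3$ |
| go | $y_1'\ge y_1,\ \ y_3'\le y_3$ |
| test | $y_3\ge W+y_1$ |
| zero | $y_3\le y_1$ |
| ramp | $y_1'=y_1,\ \ y_3-1\le y_3'\le y_3+1$ |

Fix an alphabet $\Gamma$ disjoint from $O$, and put $\Sigma=\Gamma\cup O$. Suppose we are given $m\ge1$ and, for each $o\in O$, a deterministic automaton over $\Gamma\times\Gamma$ with at most $q$ states.

For $\gamma,\gamma'\in\Gamma^m$, the string $\gamma\,o\,\gamma'$ is a *move* from $\gamma$ to $\gamma'$ if the automaton of $o$ accepts $(\gamma_1,\gamma_1')\dots(\gamma_m,\gamma_m')$. If $w_{k+1}\dots w_{k+2m+1}$ is a move, we say that it *starts* at $k$ and *ends* at $k+m+1$. At most one move starts, and at most one ends, at each step.

A sequence $y:\mathbb N_0\to\mathbb R^3$ is *admissible* for $w$ if, whenever a move starts at $k$, its inequalities hold for $y=y(k)$ and $y'=y(k+m+1)$.

**Lemma 14.** *One can construct in polynomial time an SLDI over $\Sigma$, with $O(mq)$ events and finite entries in $\{-1,0,W\}$, that has the following properties.*

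1. *The first three components of every consistent trajectory are admissible.*
2. *If admissible sequences can be chosen for all schedules with constant lookahead and uniformly bounded entries, then the SLDI has a policy with constant lookahead and uniformly bounded entries.*

*Proof.* Consider one inequality of an operation $o$. For a move starting at $k$, it has the form $y_i(k')\ge c+y_j(k'')$ with $k',k''\in\{k,k+m+1\}$. We build a two-way automaton whose head stands between letters and reads a letter when crossing it. Started at $k'$, it stays in $[k,k+2m+1]$. It reaches its final state if and only if an $o$-move starts at $k$, and it does so at position $k''$.

The automaton goes to $k$, checks that $m$ letters of $\Gamma$ and then $o$ follow, and returns to $k$. It then repeats a cycle. It reads and stores $\gamma_t$, moves $m$ places right, reads $\gamma'_t$, updates the automaton of $o$, and moves $m+1$ places left. When it reads $o$ in place of $\gamma_t$, it checks acceptance and goes to $k''$. It blocks if any check fails. This takes $O(mq)$ states.

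Introduce an event $p_s$ for each state $s$. For a transition from $s$ to $s'$ crossing $\mathsf z$ rightwards, let mode $\mathsf z$ impose $p_s(k)\ge p_{s'}(k+1)$. For a leftward crossing, let it impose $p_s(k+1)\ge p_{s'}(k)$. Let every mode also impose
$$y_i(k)\ge p_{\rm initial}(k),\qquad p_{\rm final}(k)\ge c+y_j(k).$$
Do this separately for each inequality in the table. Chaining the inequalities along accepting runs proves item 1.

For item 2, let $Z$ bound the absolute values of the entries of $y$. Define $p_s(k)$ as the minimum of $y_i(k')$ over all $k'$ from which the run visits position $k$ in state $s$. If there is no such $k'$, put $p_s(k)=Z+|c|$.

The transition inequalities hold because every run that visits a configuration also visits its successor. The initial inequality is immediate. The final one follows from admissibility, or from the default value. All values are bounded, and they require only $O(m)$ additional lookahead. ∎

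In both of our examples, the moves have three properties.

- A wait move leaves the string unchanged. We call a string *stable* if it has a wait move.
- A string $\gamma$ has either no left and right moves, or exactly one of each, leading to $\gamma^L$ and $\gamma^R$.
- The left, right and go moves lead to stable strings and form an acyclic graph.

Consider the following conditions on a function $\varphi$ of the stable strings:
$$\begin{aligned}
\varphi(\gamma)&\ge W&&\text{if }\gamma\text{ has a test move},\\
\varphi(\gamma)&\le0&&\text{if }\gamma\text{ has a zero move},\\
\varphi(\gamma)&\ge\varphi(\gamma')&&\text{if }\gamma\text{ has a go move to }\gamma',\\
\varphi(\gamma)&\ge\varphi(\gamma^L)+\varphi(\gamma^R)&&\text{if }\gamma\text{ has left and right moves}.
\end{aligned}\tag{8}$$

Given a policy with lookahead $d$, a stable $\gamma$ and a prefix $p$, the vector $y(|p|)$ is the same for all schedules beginning with $p\,\gamma\,(\text{wait}\ \gamma)^{d(|p|)}$. Let $\nu(\gamma)\in\mathbb R_{\max}$ be the infimum over $p$ of its length $y_3-y_1$.

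**Lemma 15.** *For every policy, $\nu$ satisfies (8). Conversely, suppose that all strings are stable, that there are no ramp moves, and that a real function $\varphi$ satisfies (8). Then there is a policy with constant lookahead and uniformly bounded entries.*

*Proof.* The vector $y=y(|p|)$ does not change during the waits. Continuing with a left move and enough further waits gives $y_2-y_1\ge\nu(\gamma^L)$. Continuing with a right move instead gives $y_3-y_2\ge\nu(\gamma^R)$ for the same $y$. The sum is the last condition of (8). The other conditions need only one continuation each.

For the converse, put $y(k)=0$ unless $\gamma=w_{k+1}\dots w_{k+m}$ lies in $\Gamma^m$. In that case put
$$y(k)=\big(t,\ t+\varphi(\gamma^L),\ t+\varphi(\gamma)\big),\tag{9}$$
reading $\varphi(\gamma^L)$ as $0$ if $\gamma$ has no left move. Here $t=y_1(k-m-1)$ if a wait, left or go move ends at $k$, and $t=y_2(k-m-1)$ if a right move ends at $k$. Otherwise $t=0$.

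By (8), this sequence is admissible, and it uses lookahead $m$. By acyclicity, $t$ is always a sum of at most $|\Gamma|^m$ values of $\varphi$, so the entries are uniformly bounded. Lemma 14 applies. ∎

### 5.2 Hardness and doubly exponential lookahead

**Theorem 16.** *For SLDIs with integer entries, it is EXPTIME-complete to decide whether some lookahead is sufficient. The same holds for sufficiency of a constant lookahead, and for the conditions of Theorem 9. Hardness holds with a fixed set of modes and finite entries in $\{-1,0,1\}$.*

*Proof.* Membership follows from Theorem 13. For hardness, recall that EXPTIME equals alternating polynomial space [13]. Fix such a machine for an EXPTIME-complete language. We may assume that it halts on all branches and that each non-halting configuration has two successors.

Given an input, choose $m$ polynomially large so that configurations fit in $m$ cells and computations have fewer than $2^m$ steps. A string in $\Gamma^m$ has two tracks, holding a configuration and a binary clock. A well-formed string with a non-halting configuration and a positive clock has two successors, in which the clock is decreased by one. Other strings have none, and a configuration about to leave the tape counts as rejecting. Automata of fixed size recognize these relations.

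Take $W=1$, and give every string a wait move. Universal strings get left and right moves to their successors, and existential strings get go moves to theirs. Accepting strings get a test move to themselves. The initial string $\gamma_0$, with clock $2^m-1$, gets a zero move to itself, which needs an automaton with $O(m)$ states. There are no ramp moves. Apply Lemma 14.

Suppose that the machine accepts and that a policy exists. Induction along an accepting computation tree, using (8), gives $\nu(\gamma_0)\ge1$. But (8) also gives $\nu(\gamma_0)\le0$. Hence no lookahead is sufficient.

Suppose that the machine rejects. Put $\varphi=1$ on accepting strings and $\varphi=-2^{2^m}$ on all other strings without successors. Extend $\varphi$ by maxima at existential strings and by sums at universal ones. By induction on the clock $j$, we have $\varphi\le2^j$ always, and $\varphi\le2^j-2^{2^m}$ unless the machine accepts from that string within $j$ steps. Thus $\varphi(\gamma_0)<0$ and (8) holds. Lemma 15 gives a policy with constant lookahead and bounded spreads.

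The same reduction therefore serves all three problems, since EXPTIME is closed under complement. ∎

**Theorem 17.** *For all integers $m,W\ge1$, there is an SLDI with nine modes, $O(m)$ events and finite entries in $\{-1,0,W\}$ that has a policy with constant lookahead and bounded spreads, but for which every sufficient lookahead satisfies*
$$d(0)\ge W\cdot2^{2^m-3}.$$

*Proof.* Let $\Gamma=\{0,1\}$, and read strings as the numbers $0,\dots,h$, where $h=2^m-1$. Allow the following moves, all recognized by automata of fixed size:

- a wait move at each $\gamma<h$;
- left and right moves from $\gamma$ to $\gamma-1$, for $0<\gamma<h$;
- a test move from $0$ to $0$;
- ramp and zero moves from $h$ to $h$;
- a go move from $h$ to $h-1$.

Put $Z=W2^{h-1}$. For any policy, (8) gives $\nu(\gamma)\ge W2^\gamma$ for $\gamma<h$, so $\nu(h-1)\ge Z$.

The vector $y(0)$ is the same for all schedules beginning with $h\,(\text{ramp}\ h)^{d(0)}$. Each ramp changes the length $y_3-y_1$ by at most $1$. Continuing with a zero move shows that the initial length is at most $d(0)$. Continuing with the go move and enough waits shows that it is at least $Z-d(0)$. Hence $d(0)\ge Z/2$, as claimed.

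To construct a policy, use (9) with $\varphi(\gamma)=W2^\gamma$ for $\gamma<h$. At a step $k$ where the string is $h$, we have $t=0$, and we let the value used for $\varphi(h)$ depend on the future. It is $\max\{0,Z-r\}$ if the schedule continues from $k$ with $r\ge0$ consecutive ramp moves followed by the go move. Otherwise it is $0$.

This value changes by at most $1$ along a ramp. It equals $0$ at the start of a zero move, and $Z=\varphi(h-1)$ at the start of the go move. The sequence is therefore admissible and uniformly bounded, and it uses lookahead at most $(Z+2)(m+1)$. Lemma 14 completes the proof. ∎

Unconstrained events can be added freely. Theorems 13 and 17 thus show that, among integer SLDIs admitting a constant lookahead, the largest one required is $W\cdot2^{2^{\Theta(n)}}$.

## 6. Final remarks

We have determined how the advance knowledge needed to run an SLDI under arbitrary schedules can grow. The proof also explains the two intermediate rates. In case (c), the policy can be forced to take on a deficit at every step, and it needs a lookahead proportional to the accumulated deficit. In case (b), it takes on only a bounded deficit per lookahead window. The balance between $d$ and $k/d$ then gives $\sqrt k$.

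Two questions remain. First, Theorems 8, 9 and 13 cover SLDIs that impose $x(k+1)\succeq x(k)$, but the examples of Section 5 do not impose it. We have not shown that their lower bounds survive this restriction, or that they hold for single-robot processing networks. Second, in cases (b) and (c) we obtain only the order of growth. Example 5 has the exact leading constant $1/2$, and we do not know whether this constant is computable in general.
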